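\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\bit}{bit}

\title{Can a Kernel Grok?\\ Classification Accuracy on Modular Addition\\
Without Feature Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

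\begin{document}
\maketitle

\begin{abstract}
A leading account of grokking on modular addition holds that a network cannot
generalize while it behaves like a kernel method. The lower bound behind this
account concerns population square loss, whereas grokking is observed in
classification accuracy. \citet{mohamadi} conjectured that permutation
equivariance rules out high accuracy as well. We settle this conjecture, and
the answer depends on the training loss. Under square loss it holds in a strong
form: every permutation-equivariant kernel has vanishing test accuracy, even
when trained on 99\% of the $p\times p$ table. Under cross-entropy it holds for
infinite-width neural tangent kernels, but it is false in general. We construct
a permutation-equivariant kernel, fixed before training, on which gradient
descent with weight decay first overfits and then generalizes. It does so in
polynomially many steps, from $p^{3/2+\eta}$ examples, for every group of order
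$p$ and any fixed $\eta>0$. For prime $p$ and unrestricted training time,
$\tilde O(p)$ examples suffice, which is optimal among all equivariant
algorithms up to logarithmic factors. Grokking modular addition therefore does
not require feature learning.
\end{abstract}

\section{Introduction}
A network trained on part of the addition table modulo $p$ can fit its training
set long before its test accuracy rises \citep{power}. An influential
explanation of this ``grokking'' is a change of regime \citep{lyu,kumar}. Early
in training the network is close to a linear model over fixed features
\citep{jacot,chizat}, and only later does it learn features suited to the task.
Much is now known about the late phase, including the Fourier features it
produces \citep{morwani,he}, the generalization of minimum-norm solutions
\citep{gu}, and the motion of the tangent kernel \citep{kim}.

The explanation also needs the early phase to fail. \citet{mohamadi} supplied a
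reason based on symmetry. Training treats all namings of the rows, columns and
labels alike, and they proved that a kernel method with this equivariance needs
$\Omega(p^2)$ of the $p^2$ entries to achieve small population square loss. In
contrast, they showed that $\tilde O(p^{5/3})$ entries suffice for large-margin
networks to achieve small classification error.

These two bounds measure different things. A model can rank the correct label
first while its outputs are far from one-hot vectors. \citet[Sections 4.1 and
6]{mohamadi} point out this gap and conjecture that equivariance also gives a
lower bound on classification error. Two questions are thus open:
\begin{enumerate}
\item \textbf{\emph{When}} does the kernel regime force poor test
\emph{accuracy}?
\item \textbf{\emph{Must}} an equivariant model leave the kernel regime in order
to grok?
\end{enumerate}

\textbf{Our Contributions.} Counting dimensions, as in the square-loss bound,
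cannot answer the first question. A kernel predictor with $n$ examples and $p$
classes has $np$ coefficients, and $O(p^2)$ dimensions already suffice to
represent every table by an argmax (Section~\ref{sec:grok}). We instead use
mixing and anti-concentration on the symmetric group to show that linear
functions of the labels cannot rank the missing label first. We answer the
second question in the negative, by showing that cross-entropy can extract
$\Omega(p)$ nonlinear operations from a single training example.

Our \textbf{main results} are the following.
\begin{enumerate}
\item Under square loss, \textbf{every} equivariant kernel has test accuracy
$o(1)$ at \textbf{every training fraction bounded away from one}
(Theorem~\ref{thm:square}). This includes finite-width tangent kernels of all
equivariant architectures.
\item Under cross-entropy, infinite-width tangent kernels, including that of the
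network of \citet{mohamadi}, have test accuracy $o(1)$ at every fixed training
fraction until time $\exp(p^{1/5})$ (Theorem~\ref{thm:ntk}).
\item Under cross-entropy, \textbf{there is an equivariant kernel that groks}.
It needs $p^{3/2+\eta}$ examples with polynomial training time. For prime $p$,
$\tilde O(p)$ examples suffice without a time limit (Theorem~\ref{thm:grok}).
\end{enumerate}

\section{Preliminaries and Setup}
\paragraph{Notations.} Let $[p]=\{1,\dots,p\}$, let $e_c$ be a standard basis
vector, and let $z_+=\max(z,0)$. Asymptotics refer to $p\to\infty$, and $p$ is
always assumed large. The notation $\tilde O$ hides powers of $\log p$, and
$\avg$ is a uniform average.

\paragraph{Setup.} A \emph{table} is a map $T:[p]^2\to[p]$, and its arguments
$x=(a,b)$ are \emph{cells}. For a group $\Gamma$ of order $p$, a
\emph{$\Gamma$-table} has the form
\[
T(a,b)=\gamma\big(\alpha(a)\beta(b)\big)
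\]
with bijections $\alpha,\beta:[p]\to\Gamma$ and $\gamma:\Gamma\to[p]$. Modular
addition is the case $\Gamma=\Z_p$. The training set $S$ contains each cell
independently with probability $\rho$, and $n=\rho p^2$ is its expected size.
The learner sees $T$ on $S$ and outputs scores $f(x,c)$. A cell $x$ is
\emph{correct} if $f(x,T(x))>f(x,c)$ for all $c\ne T(x)$. \emph{Train} and
\emph{test accuracy} are the fractions of correct cells in $S$ and in its
complement.

\begin{definition}[Equivariant Algorithms; \citealp{mohamadi}]
A \emph{relabeling} $\sigma$ consists of a permutation of the rows, one of the
columns and one of the labels. A randomized algorithm $\mathcal A$ is
\emph{permutation-equivariant} if $\mathcal A(\sigma\mathcal D)$ and
$\sigma\mathcal A(\mathcal D)$ have the same distribution for every $\sigma$ and
every dataset $\mathcal D$.
\end{definition}

\begin{definition}[Kernel Models]
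A \emph{kernel model} draws a feature map $\phi$ before seeing any data and
predicts with $f_w(x,c)=\ip{w}{\phi(x,c)}$. Its matrix-valued kernel is
$K(x,x')_{cc'}=\ip{\phi(x,c)}{\phi(x',c')}$.\footnote{As for tangent kernels,
positive semi-definiteness refers to the whole block matrix.} It is trained on
\begin{equation}\label{eq:J}
J(w)=\sum_{x\in S}\ell\big(f_w(x,\cdot),T(x)\big)+\frac\lambda2\|w\|^2 ,
\end{equation}
where $\ell(f,y)$ is the square loss $\|f-e_y\|^2$ or the cross-entropy
$\log\sum_ce^{f_c}-f_y$.
\end{definition}

A network in the kernel regime corresponds to taking $\phi$ to be its gradient
at initialization. At finite width, only the \emph{distribution} of this kernel
is invariant under relabeling. This is why the framework of \citet{mohamadi}
allows random kernels.

\section{Square Loss}\label{sec:square}
We use one property of the square loss: its gradient is affine in the targets.

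\begin{definition}[Label-Linear Algorithms]
A \emph{linear statistic} is a function $A_0+\sum_{x\in S}A(x,T(x))$ of the
table, with arbitrary real coefficients. An algorithm is \emph{label-linear} if,
for each $S$ and each value of its internal randomness, every score it outputs
is a linear statistic.
\end{definition}

Ridge and ridgeless regression with any kernel are label-linear. So is every
iterate of gradient descent or SGD on a kernel model with square loss, from any
initialization, with or without momentum. The kernel may even depend on the
unlabeled set $S$.

\begin{theorem}[Lower Bound]\label{thm:square}
For every $\rho_0<1$ there is a sequence $\delta_p\to0$ with the following
property. For every group $\Gamma$ of order $p$, every $\Gamma$-table and every
$\rho\le\rho_0$, every permutation-equivariant label-linear algorithm has
expected test accuracy at most $\delta_p$.
\end{theorem}

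There is no assumption on norms, margins or conditioning. Some restriction on
$\rho$ is necessary. If $1-\rho=o(p^{-1/2})$, then penalizing each label once for
each appearance in the row or column of a test cell is label-linear, and it is
almost always correct.

\begin{proof}[Proof sketch of Theorem~\ref{thm:square}]
By equivariance we may take $T$ to be a random $\Gamma$-table. Each score at a
test cell $(a,b)$ is a sum of contributions from row $a$, from column $b$, and
from the rest. Known exactly, the third contribution could determine the whole
table. We show that its position relative to a threshold rarely changes when row
$a$ is exchanged with a random row, because many other exchanges move it by a
comparable amount. Exchanging a row and a column together refreshes the first
two contributions while keeping $T(a,b)$ fixed. Hence, after rounding to
quantiles, the three contributions are nearly independent given $T(a,b)$, and
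none of them says much about it. The full proof is in
Appendix~\ref{app:square}.
\end{proof}

\section{Cross-Entropy Loss}\label{sec:ce}
Cross-entropy training is not label-linear. We first show that it still fails
for the kernels of wide networks. We then show that this failure cannot be
deduced from equivariance.

\subsection{Infinite-Width Tangent Kernels Cannot Classify}
Consider kernels of the form
\begin{equation}\label{eq:ntk}
K(x,x')=\Big(\kappa_0+\kappa_1\big(\one[a=a']+\one[b=b']\big)+\one[x=x']\Big)I_p .
\end{equation}
For the two-layer quadratic network with Gaussian or uniform initialization, the
gradients computed by \citet[Appendix B]{mohamadi} show that the expected
tangent kernel has this form up to scale, with $\kappa_0\in[0,1]$ and
$\kappa_1\in[\frac15,\frac12]$. So does $k(\ip{x}{x'})I_p$ on one-hot input
pairs, for any fixed non-affine power series $k$ with nonnegative coefficients.
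This includes bias-free ReLU networks of any fixed depth.

\begin{theorem}[Lower Bound]\label{thm:ntk}
Fix $\rho\in(0,1)$ and $C\ge1$. Let $T$ be any Latin square, and let $K$ be as
in \eqref{eq:ntk} with $0\le\kappa_0\le C$ and $1/C\le\kappa_1\le C$. Run
gradient flow on \eqref{eq:J} with cross-entropy and any $\lambda\ge0$, starting
from $w=0$. With probability $1-o(1)$, the test accuracy is $o(1)$ uniformly
over all times $t\le\exp(p^{1/5})$.
\end{theorem}

For $\lambda=0$ the training set is fitted by time $p^3$. This follows from the
convexity bound $J(w_t)\le J(w)+\|w\|^2/2t$, applied to the $w$ that memorizes
each example with margin $4\log p$. The theorem therefore describes a long
overfitting plateau.

\begin{proof}[Proof sketch of Theorem~\ref{thm:ntk}]
We compare the flow with a two-dimensional ODE through a relative entropy
inequality. The comparison shows that the model favors labels already seen in
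the row and column of a test cell. In a Latin square those labels are wrong.
See Appendix~\ref{app:ntk}.
\end{proof}

\subsection{A Permutation-Equivariant Kernel Can Grok}\label{sec:grok}
\begin{definition}[Grokking]\label{def:grok}
Run gradient descent $w_{t+1}=w_t-\nabla J(w_t)$ with cross-entropy, with the
entries of $w_0$ independent and uniform on $[-0.1,0.1]$. A kernel model
\emph{groks $T$ with error $\eps$ by step $t_*$} if, with probability $1-o(1)$:
\begin{enumerate}
\item[(i)] for all $1\le t\le p^{10}$, the train accuracy is at least $1-\eps$
and the test accuracy is at most $\eps+3/p$;
\item[(ii)] for all $t\ge t_*$, and at the minimizer of $J$, the train accuracy
is $1$ and the test accuracy is at least $1-\eps$.
\end{enumerate}
\end{definition}

\begin{theorem}[Upper Bound]\label{thm:grok}
Let $n\le p^2/2$. In each case below there is a permutation-equivariant kernel
model with $\|\phi(x,c)\|\le2$ and polynomially many features, and a weight decay
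$\lambda>0$, neither depending on the table, with the stated property.
\begin{enumerate}
\item[(a)] Fix $\kappa\in(0,\frac1{10}]$ and let $n\ge p^{3/2+3\kappa}$. The model
groks every table of every group of order $p$ with error $p^{-\kappa}$ by step
$p^{O_\kappa(1)}$.
\item[(b)] Let $p$ be prime, $\eps\in(0,\frac14]$ and $n\ge\eps^{-1}p\log^Cp$, for
an absolute constant $C$. The model groks every $\Z_p$-table with error $\eps$
by step $\exp(p^{O(1)})$.
\end{enumerate}
\end{theorem}

By the representer theorem, the minimizer of $J$ is a kernel method in the sense
of \citet{mohamadi}, so their conjecture is false in general.\footnote{They
sample with replacement. A learner given $4n$ such samples can simulate our
training set with probability $1-o(1)$, by keeping the first
$\mathrm{Bin}(p^2,\rho)$ distinct cells.} For $\kappa<1/18$, part (a) uses fewer
examples than their $\tilde O(p^{5/3})$ guarantee for the rich regime. For
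constant $\eps$, part (b) is optimal up to logarithms among all equivariant
algorithms. Indeed, if $n\le p/4$, then with high probability half of the rows
contain no example. An equivariant algorithm cannot distinguish these rows, so
its expected accuracy on them is at most $2/p$. Finally, by
Theorem~\ref{thm:square}, the very same kernels have accuracy $o(1)$ when trained
with square loss.

The proof turns a circuit into a kernel. A \emph{threshold circuit} has gates
$\one[w_0+\sum_iw_ig_i\ge1]$ of unbounded fan-in, with integer weights of size
$p^{O(1)}$. A \emph{completion circuit} for a family $\mathcal T$ of tables is a
randomized threshold circuit that receives $m$ distinct uniformly random cells
with their labels, in binary, and outputs the whole table. It must succeed with
probability $1-o(1)$ for every $T\in\mathcal T$.

\begin{proposition}\label{prop:compile}
Let $\mathcal T$ be closed under relabeling and have a completion circuit with
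$m$ examples, $G$ gates and depth $d$. Suppose that $\eps\le\frac14$,
$n\le p^2/2$ and
\[
\eps n\ge(m+G/p)\log^2p .
\]
Then, for a suitable $\lambda$, some permutation-equivariant kernel model with
$\|\phi(x,c)\|\le2$ and polynomially many features groks every $T\in\mathcal T$
with error $\eps$ by step $p^{O(d^2)}$.
\end{proposition}

The term $G/p$ is the essential point. The circuit outputs $p^2$ labels, so
spending one example per gate would require more examples than the table has.

\begin{proof}[Proof sketch of Proposition~\ref{prop:compile}]
Every wrong label of a training example imposes an inequality on the weights.
Weight decay subject to $h\ge z$ selects $h=z_+$, so one example can evaluate
$\Omega(p)$ ReLU units. The obstacle is that a label assigned to a unit may turn
out to be the true label. We therefore give each unit two labels, with logits
$D(z-h)\pm\xi$, where $D$ is large and the weight $\xi$ is almost free. If one
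of the two is the true label, $\xi$ fits the example and the example drops out
of the computation. If the true label belongs to no unit, then $\xi$ is useless
and the inequality is enforced. Separating the scales of the layers makes the
computation feed-forward. Once $T(x)$ has been computed, the scores
$2cT(x)-c^2$ are linear in it and peak at $c=T(x)$. See
Appendix~\ref{app:compile}.
\end{proof}

These parabolic scores are far from one-hot, so there is no conflict with the
square-loss bound of \citet{mohamadi}. Theorem~\ref{thm:grok} follows at once
from Proposition~\ref{prop:compile} and the next result, which is proved in
Appendix~\ref{app:circuits}.

\begin{proposition}\label{prop:circuits}
(a) For fixed $\kappa\in(0,\frac1{10}]$, the family of all tables of all groups of
order $p$ has a completion circuit with $m=\lceil p^{3/2+\kappa}\rceil$,
$G\le p^{5/2}$ and $d=O(1/\kappa)$. (b) For prime $p$, the family of
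$\Z_p$-tables has one with $m=O(p\log p)$ and $G=\tilde O(p^2)$.
\end{proposition}

\section{Additional Related Works}
\textbf{Lower Bounds for Kernels.} Dimension and symmetry arguments give
square-loss lower bounds for many problems \citep{warmuth,kamath,abbeboix}.
Their analogues for zero-one loss lead to approximate sign-rank, where the known
bounds are much weaker \citep{kamath,bindua}. Theorem~\ref{thm:square} avoids
this by using how the coefficients depend on the labels. That classification can
succeed where regression fails is known for overparameterized linear models
\citep{muthukumar}. \citet{gu} note that reusing seen labels can push accuracy
below chance on Latin squares. This is the effect behind Theorem~\ref{thm:ntk}.

\textbf{Grokking Without Neural Networks.} \citet{mallinar} observe grokking of
modular arithmetic in kernel machines whose kernel is learned from the labels.
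\citet{xu} prove grokking in ridge regression for realizable targets, with a
sample size governed by the norm of the target. As in their work, our delay
comes from an initialization that decays slowly. What is new here is that an
equivariant fixed kernel generalizes on modular addition at all.

\textbf{Computing by Optimization.} \citet{abbesandon} design nonlinear networks
on which SGD simulates arbitrary learning algorithms. Encoding circuits in convex
programs is classical \citep{dobkin}, and ReLU units can be written as quadratic
programs \citep{amos}. Proposition~\ref{prop:compile} builds on these ideas. In
our setting the constraints are selected by random examples with unknown labels,
and there are far fewer examples than gates.

\section{Conclusion}
Whether symmetry prevents a kernel from classifying modular addition depends on
the loss. Under square loss it does, for every kernel and every training
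fraction bounded away from one. Under cross-entropy the kernels of wide networks
also fail, but other equivariant kernels grok with nearly optimal sample
complexity. An explanation of the cross-entropy plateau must therefore use more
about the kernel than equivariance.

\textbf{Future Work.} The kernels of Theorem~\ref{thm:grok} are designed for the
purpose, and we do not claim that standard architectures produce them. The
polynomial training time has a large exponent. Under cross-entropy we have not
treated finite-width tangent kernels, or the maximum-margin limit of
\eqref{eq:ntk}. It also remains open whether $\delta_p$ in
Theorem~\ref{thm:square} can be taken to be $O(1/p)$.

\appendix

\section{Accuracy Lower Bound for Square Loss}\label{app:square}
Call $S$ \emph{$\zeta$-sparse} if any two rows have at least $\zeta p$ columns in
which neither is observed, and the same holds with rows and columns exchanged.
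Throughout this appendix we fix $\zeta>0$, a $\zeta$-sparse set $S$ and a cell
$(a,b)\notin S$. Let $\PP$ be the law of $T$ when $\alpha,\beta,\gamma$ are
independent uniform bijections, and let $\PP_c$ be this law conditioned on
$T(a,b)=c$. All $o(1)$ terms depend only on $\zeta$ and on parameters declared
fixed.

\begin{proposition}\label{prop:core}
For any linear statistics $F_1,\dots,F_p$,
\[
\PP\big[F_{T(a,b)}(T)>F_c(T)\text{ for all }c\ne T(a,b)\big]=o(1).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:square}]
The law of $S$ is invariant under relabeling. By equivariance, the expected test
accuracy is therefore unchanged if $T$ is drawn from $\PP$ independently of $S$.
By Chernoff's bound, $S$ is $\frac12(1-\rho_0)^2$-sparse with probability
$1-o(1)$. Condition on $S$ and on the randomness of the algorithm, and apply
Proposition~\ref{prop:core} to each test cell.
\end{proof}

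\subsection{Two Lemmas on Random Permutations}
The first lemma is a quasirandomness statement in the spirit of \citet{gowers}.
It uses the following bound of \citet{larsen}. If $\theta$ in the symmetric group
$\mathbb S_q$ has $q^{o(1)}$ fixed points, then
$|\chi(\theta)|\le\chi(1)^{1/2+o(1)}$, uniformly over irreducible characters
$\chi$.

\begin{lemma}\label{lem:mix}
Let $\pi$ be a uniform bijection from $q$ positions to $q$ labels. Let
$g(\pi)\in[0,1]$ be determined by the values of $\pi$ outside two given
positions. Let $\theta$ be a random permutation of the labels with at most two
fixed points and a conjugation-invariant law. Then, as $q\to\infty$,
\[
\E_\theta\big(\E_\pi[g(\pi)g(\theta\pi)]-(\E g)^2\big)^2=o(1).
\]
\end{lemma}
\begin{proof}
Functions of $\pi$ form the regular representation of $\mathbb S_q$. The function
$g_0=g-\E g$ has no trivial component. It has no sign component, because
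exchanging the two unused positions preserves it. All other irreducible
representations have dimension at least $q-1$ when $q\ge5$. Schur orthogonality
thus gives $\E_\tau\ip{g_0}{\tau g_0}^2\le1/(q-1)$ for uniform
$\tau\in\mathbb S_q$.

The quantity to bound is
$\ip{g_0\otimes g_0}{\E[\theta\otimes\theta]\,g_0\otimes g_0}$. By conjugation
invariance, $\E[\theta\otimes\theta]$ acts on the $\chi$-isotypic subspace as the
scalar $\E\chi(\theta)/\chi(1)$. This is $o(1)$ whenever $\chi(1)>1$. The
remaining component of $g_0\otimes g_0$ is its average over even permutations.
Its squared norm is $\E_{\tau\text{ even}}\ip{g_0}{\tau g_0}^2\le2/(q-1)$.
\end{proof}

The second lemma is a variance form of the Brascamp--Lieb inequalities of
\citet{barthe}. We include a proof based on their decomposition of the generator.

\begin{lemma}\label{lem:shearer}
Let $Y_1,\dots,Y_p\subseteq[p]$ be such that any two positions are both missed by
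at least $\zeta p$ of the sets. Let $\pi,\pi'$ be independent uniform
permutations of $[p]$, and let $g_i$ be a mean-zero function of their
restrictions to $Y_i$. Then
$\avg_{i,i'}\E(g_i-g_{i'})^2\ge2\zeta\avg_i\E g_i^2$.
\end{lemma}
\begin{proof}
Let $P_i$ be the orthogonal projection that averages over permutations of the
positions outside $Y_i$, separately in $\pi$ and $\pi'$. Let
$L=\sum_\tau(I-\tau)$, where $\tau$ ranges over transpositions of two positions
in $\pi$ or in $\pi'$. Let $L_i$ be the part of this sum with $\tau$ meeting
$Y_i$. Both operators are positive semi-definite and commute with $P_i$, so
$LP_i=L_iP_i\preceq L_i$. Averaging gives $L\avg_iP_i\preceq(1-\zeta)L$. Since
$L$ is positive definite on mean-zero functions, $\avg_iP_i\preceq(1-\zeta)I$
there. For $\bar g=\avg_ig_i$, Cauchy--Schwarz gives
\[
\|\bar g\|^2=\avg_i\ip{P_i\bar g}{g_i}
\le\sqrt{1-\zeta}\,\|\bar g\|\,(\avg_i\|g_i\|^2)^{1/2}.
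\]
The claim follows because
$\avg_{i,i'}\|g_i-g_{i'}\|^2=2\avg_i\|g_i\|^2-2\|\bar g\|^2$.
\end{proof}

\subsection{Stability Under an Exchange of Rows}
Call a linear statistic \emph{remote} if it involves no cell of row $a$ or
column $b$.

\begin{lemma}\label{lem:stable}
Let $R$ be remote and $t\in\R$. Draw $T\sim\PP_c$, and obtain $T'$ by exchanging
row $a$ with an independent uniform row $i$. Then
$\one[R(T)\le t]=\one[R(T')\le t]$ with probability $1-o(1)$. The same holds for
exchanging column $b$ with a uniform column.
\end{lemma}
\begin{proof}
The statement for columns follows by transposition. Write
$R(T)=R_0+\sum_iM_i(T(i,\cdot))$. Here $M_a=0$, and $M_i$ depends only on a set
$Y_i\not\ni b$ of positions observed in row $i$. Shift each $M_i$ to have median
zero under a uniform permutation $\pi$. Fix $\delta\in(0,\frac12)$, and let
$s\ge0$ be minimal with $\Pr_{i,\pi}[|M_i(\pi)|>s]\le\delta$.

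\emph{The exchange moves $R$ by $O(s)$.} We have
$R(T')-R(T)=M_i(T(a,\cdot))-M_i(T(i,\cdot))$. Under $\PP_c$, the restriction of
row $a$ to $Y_i$ is a uniform injection conditioned to avoid $c$, so its density
is at most $1/\zeta$. A row $i\ne a$ is uniform conditioned on $T(i,b)\ne c$, so
its density is at most $2$. Hence $|R(T')-R(T)|\le2s$ except with probability
$3\delta/\zeta$. As $\delta$ is arbitrary, it suffices to prove that
\begin{equation}\label{eq:anti}
\PP_c\big[|R(T)-t|\le2s\big]=o(1)\qquad\text{if }s>0 .
\end{equation}

\emph{Many other exchanges move $R$ by $\Omega(s)$.} Let $g_i$ be
$(M_i(\pi)-M_i(\pi'))/s$ clipped to $[-1,1]$. It has mean zero. By minimality of
$s$ we have $\Pr[|M_i(\pi)|\ge s]\ge\delta$, and since the medians are zero,
$\avg_i\E g_i^2\ge\delta/2$. Lemma~\ref{lem:shearer} gives
$\avg\E(g_i-g_{i'})^2\ge\zeta\delta$. Put $\mu=\zeta\delta/9$ and
$L_{ii'}=M_i-M_{i'}$. Since $|g_i-g_{i'}|\le2$ and clipping is $1$-Lipschitz,
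\begin{equation}\label{eq:spread}
\Pr_{i,i',\pi,\pi'}\big[|L_{ii'}(\pi)-L_{ii'}(\pi')|\ge\mu s\big]
\ge(9\mu-\mu^2)/4\ge2\mu .
\end{equation}

We transfer this to the actual rows $\pi_z=\gamma(z\beta(\cdot))$, $z\in\Gamma$.
Under $\PP_c$ the bijections $\beta,\gamma$ are still independent and uniform.
For $z\ne z'$ we have $\pi_{z'}=\theta\pi_z$, where $\theta$ is the conjugate by
$\gamma$ of a nontrivial translation. Thus $\theta$ has no fixed points, has a
conjugation-invariant law, and is independent of the uniform permutation
$\pi_z$. Also $L_{ii'}$ ignores at least $\zeta p$ positions. By
Lemma~\ref{lem:mix}, the fraction of $z$ with $L_{ii'}(\pi_z)$ in a given
half-line has variance $o(1)$.

Apply this to the open and closed half-lines ending at the $Q$-quantiles of
$L_{ii'}(\pi)$, and let $Q\to\infty$ slowly. It follows that the expected
Kolmogorov distance between the empirical law of $(L_{ii'}(\pi_z))_z$ and the law
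of $L_{ii'}(\pi)$ is $o(1)$. The probability that two independent draws differ by
at least $\mu s$ changes by at most four times this distance. Call $(i,i',z,z')$
\emph{good} if $|L_{ii'}(\pi_z)-L_{ii'}(\pi_{z'})|\ge\mu s$. By \eqref{eq:spread}
and Markov's inequality, with probability $1-o(1)$ at least a fraction $\mu$ of
all quadruples are good.

\emph{Anti-concentration.} Condition on such $\beta,\gamma$. Then $\alpha$ is
uniform subject to a prescribed value $\alpha(a)$. Draw
$k=\lfloor\mu p/20\rfloor$ disjoint random pairs $(i,i')$ of rows other than $a$,
and reveal the quadruples $(i,i',\alpha(i),\alpha(i'))$ one at a time. Each is
good with conditional probability at least $\mu-8k/p\ge\mu/2$. So at least
$\mu k/4$ are good with probability $1-o(1)$.

Now condition on the pairs, on the unordered sets $\{\alpha(i),\alpha(i')\}$, and
on $\alpha$ elsewhere. The orders within the pairs are independent fair coins,
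and they do not affect goodness. The statistic $R$ is an affine function of these
coins, and flipping a good coin changes it by at least $\mu s$. By the lemma of
\citet{erdos}, an affine function with $j$ such coins lies in a given interval of
length less than $\mu s$ with probability $O(j^{-1/2})$. The conditional
probability in \eqref{eq:anti} is therefore $O(\mu^{-1}(\mu k)^{-1/2})=o(1)$.
\end{proof}

\subsection{Decoupling the Row, the Column and the Rest}
\begin{lemma}\label{lem:indep}
Let $g$ be a function of the observed labels in row $a$, and $h$ a function of
those in column $b$. Let $r$ be a function of a fixed number of indicators
$\one[R_j\le t_j]$ with each $R_j$ remote. If all three take values in $[0,1]$,
then
\[
\E_c[ghr]\le\zeta^{-2}\,\E g\,\E h\,\E r+o(1).
\]
\end{lemma}
\begin{proof}
Draw $T\sim\PP_c$ and a uniform row $i$, and let $j$ be the column with
$T(i,j)=c$. Exchange rows $a,i$ to get $T'$, and then columns $b,j$ to get $T^i$.
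The table $T'$ has law $\PP$, so $\E_cr=\E r+o(1)$ by Lemma~\ref{lem:stable}. For
each $i$, the map $T\mapsto T^i$ is an involution preserving $\PP_c$. Hence
$T^i\sim\PP_c$, and $j$ is uniform and independent of $T^i$. Applying
Lemma~\ref{lem:stable} to $(T,T')$ and to $(T^i,T')$ shows that $r(T^i)=r(T)$
with probability $1-o(1)$. Therefore
\begin{equation}\label{eq:refresh}
\E_c[ghr]=\E_c\big[r(T)\avg_ig(T^i)h(T^i)\big]+o(1).
\end{equation}

We show that the inner average concentrates. Translating $\alpha$, $\beta$ and
$\gamma$ without changing $T$, we may generate $\PP_c$ from independent uniform
bijections with $\alpha(a)=\beta(b)=1$ and $\gamma(1)=c$. Index rows by
$z=\alpha(i)$. Row $a$ of $T^i$ is $\gamma\circ t_z\circ\beta$, where
\[
t_z(1)=1,\qquad t_z(z^{-1})=z,\qquad t_z(y)=zy\ \text{ otherwise}.
\]
Column $b$ of $T^i$ is $\gamma\circ t'_z\circ\alpha$, where $t'_z(1)=1$,
$t'_z(z)=z^{-1}$, and $t'_z(y)=yz^{-1}$ otherwise. Given $\gamma$ and $z$, this row
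and this column are independent and uniform, subject to their common entry $c$.
Each term of the average therefore has mean $\E_cg\,\E_ch$.

Replacing $z$ by $z'\ne z$ composes the row with
$\theta=\gamma t_{z'}t_z^{-1}\gamma^{-1}$, and the column with the analogous
$\theta'$. As permutations of the $p-1$ labels other than $c$, both have
conjugation-invariant laws and at most two fixed points. By
Lemma~\ref{lem:mix}, the product of two distinct terms has mean
\[
\E_\gamma\Big[\E_\pi[g(\pi)g(\theta\pi)]\;\E_\pi[h(\pi)h(\theta'\pi)]\Big]
=(\E_cg\,\E_ch)^2+o(1).
\]
So the average has variance $o(1)$, and \eqref{eq:refresh} equals
$\E_cg\,\E_ch\,\E r+o(1)$. Finally, under $\PP_c$ the observed part of row $a$ is
a uniform injection conditioned to avoid $c$, an event of probability at least
$\zeta$. Thus $\E_cg\le\E g/\zeta$, and likewise for $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
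Write $F_c=G_c+H_c+R_c$, where $G_c$ involves only row $a$, $H_c$ involves only
column $b$, and $R_c$ is remote. Let $\PP_\otimes$ be the law under which the
vectors $G$, $H$ and $R$ are computed from three independent tables drawn from
$\PP$. Fix an integer $k$ and a set $\mathcal C$ of $k$ labels. For
$c\in\mathcal C$, let $W_c$ be the event that $F_c>F_l$ for all
$l\in\mathcal C\setminus\{c\}$.

Round each of $G_c-G_l$, $H_c-H_l$ and $R_c-R_l$ up to the next of its
$k^2$-quantiles under $\PP$, the last of which is its maximum. This changes each
distribution function by at most $k^{-2}$. Let $W_c^+\supseteq W_c$ be the event
that the three rounded differences have a positive sum for every $l$. Kolmogorov
distance is subadditive over independent summands, so
$\PP_\otimes[W_c^+]\le\PP_\otimes[W_c]+3/k$.

The event $W_c^+$ is a disjoint union of at most $k^{6k}$ events that specify all
the rounded values. The indicator of each is a product $ghr$ as in
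Lemma~\ref{lem:indep}. Hence $\PP_c[W_c]\le\zeta^{-2}\PP_\otimes[W_c^+]+o(1)$.
The events $W_c$ are disjoint, so
\[
\sum_{c\in\mathcal C}\PP_c\big[F_c>F_l\text{ for all }l\ne c\big]
\le4\zeta^{-2}+o(1).
\]
Average over $\mathcal C$. Since $T(a,b)$ is uniform, the probability in the
proposition is at most $4/(\zeta^2k)+o(1)$, and $k$ is arbitrary.
\end{proof}

\section{Cross-Entropy Dynamics of Infinite-Width Kernels}\label{app:ntk}
We prove Theorem~\ref{thm:ntk}. Implicit constants depend on $\rho$ and $C$. The
kernel \eqref{eq:ntk} corresponds to the model
\[
f(a,b,c)=A(c)+U(a,c)+V(b,c)+W(a,b,c),\qquad
\|w\|^2=\frac{\|A\|^2}{\kappa_0}+\frac{\|U\|^2+\|V\|^2}{\kappa_1}+\|W\|^2,
\]
with $A=0$ if $\kappa_0=0$. For vectors $r=(r_x)_{x\in S}$ in $\R^p$, let $\Phi r$
be the parameter with $A=\kappa_0\sum_xr_x$ and
$U(a,\cdot)=\kappa_1\sum_{x\in\text{row }a}r_x$, with $V$ defined likewise, and
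with $W(x,\cdot)=r_x$ on $S$ and zero elsewhere. Sums over $x$ range over $S$.
Then $\ip{w}{\Phi r}=\sum_x\ip{f(x,\cdot)}{r_x}$. The flow is
$\dot w=\Phi(e_T-q)-\lambda w$, where $q_x$ is the softmax of $f(x,\cdot)$ and
$e_T=(e_{T(x)})_x$.

\paragraph{The training set.} Let $s(a,c)$ and $s'(b,c)$ indicate that label $c$
is observed in row $a$ and in column $b$, respectively. Put $\rho_1=\rho$,
$\rho_0=1-\rho$ and $\eps=\sqrt{\log p/p}$. By the Latin property, each count
below is a sum of independent indicators. With probability $1-o(1)$, all the
counts have the stated values up to a factor $1+O(\eps)$.
\begin{itemize}
\item For each cell $(a,b)$, there are $p\rho_i\rho_j$ labels $c\ne T(a,b)$ with
$s(a,c)=i$ and $s'(b,c)=j$.
\item For each $a,c$, there are $p\rho\rho_j$ columns $b$ with $(a,b)\in S$,
$T(a,b)\ne c$ and $s'(b,c)=j$. The same holds after transposition.
\item Each label is observed $\rho p$ times. Any two labels are both observed in
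$\rho^2p$ rows, and in $\rho^2p$ columns.
\end{itemize}
The rest of the proof is deterministic.

\paragraph{A reference trajectory.} Let $u(0)=M(0)=0$ and
\[
\dot u=\frac{\kappa_1m}D-\lambda u,\qquad \dot M=m-\lambda M,\qquad
D=1-\rho+\rho e^u,\qquad m=\frac{pD^2}{pD^2+e^{2u+M}}.
\]
Write $I[g]=\int_0^te^{-\lambda(t-\tau)}g(\tau)\,d\tau$, so that $M=I[m]$ and
$u=\kappa_1I[m/D]$. Let $P=p^{1/5}$ and $t\le e^P$. Since $m\le pe^{-M}$, we have
$e^M\le1+pt$. The quantity $z=(1-\rho)u+\rho(e^u-1)$ satisfies $D-1\le z\le uD$.
Hence $\dot z\le\kappa_1m-\lambda z$, and so $z\le\kappa_1M$. In summary,
\begin{equation}\label{eq:ode}
M=O(P),\qquad D=O(P),\qquad u=\Omega(M/P).
\end{equation}

Let $\bar w$ have $\bar A=0$, $\bar U=u(s-\rho)$, $\bar V=u(s'-\rho)$, and
$\bar W(x,\cdot)=Me_{T(x)}$ on $S$ and zero elsewhere. Denote its logits and
softmax by $\bar f$ and $\bar q$. For $x=(a,b)\in S$ and $c\ne T(x)$, the first
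count gives
\[
\bar q_x(c)=(1+O(\eps))\frac{m\,e^{u(s(a,c)+s'(b,c))}}{pD^2},\qquad
1-\bar q_x(T(x))=(1+O(\eps))m .
\]
In particular $\bar q_x(c)=O(m/p)$ on wrong labels, and
$\bar q_x(c)=\Omega(m/(pP^2))$ on all labels. The second count gives
\begin{equation}\label{eq:rowsum}
\sum_{x\in\text{row }a}(e_{T(x)}-\bar q_x)(c)
=m\Big(s(a,c)-\frac{\rho e^{us(a,c)}}D\Big)+O(\eps m)
=\frac mD\big(s(a,c)-\rho\big)+O(\eps m),
\end{equation}
and similarly for columns. Summing over $a$ and using the third count, the vector
$\omega=\avg_x(e_{T(x)}-\bar q_x)$ has entries $O(\eps m/p)$. Its entries sum to
zero and $\eps P^2=o(1)$, so $\tilde q_x=\bar q_x+\omega$ is a probability vector.
Moreover
\[
\KL(\tilde q_x\|\bar q_x)\le\sum_c\omega(c)^2/\bar q_x(c)=O(\eps^2P^2m).
\]
Consider the residual $R=\Phi(e_T-\tilde q)-\dot{\bar w}-\lambda\bar w$. Its $A$
part vanishes by the choice of $\omega$. Its $U$ and $V$ entries are $O(\eps m)$
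by \eqref{eq:rowsum}. Its $W$ part has norm $O(\eps m)$ in each cell. So
$\|R\|=O(\eps pm)$.

\paragraph{Comparison.} The difference $\Delta=w-\bar w$ satisfies
$\dot\Delta=\Phi(\tilde q-q)+R-\lambda\Delta$. In each cell, $f-\bar f$ equals
$\log(q/\bar q)$ plus a constant, so
\[
\ip{f-\bar f}{\tilde q-q}=\KL(\tilde q\|\bar q)-\KL(\tilde q\|q)-\KL(q\|\bar q).
\]
Let $\mathcal K=\sum_x\KL(q_x\|\bar q_x)$. Integrating
$\frac d{dt}\frac12\|\Delta\|^2$ gives
\[
\tfrac12\|\Delta\|^2+I[\mathcal K]
\le O(\eps p)\,M\sup_{\tau\le e^P}\|\Delta(\tau)\|+O(\eps^2p^2P^2)\,M .
\]
With \eqref{eq:ode}, this first yields $\sup\|\Delta\|=O(\eps pP^{3/2})$, and then
$I[\mathcal K]=O(\eps^2p^2P^2M)$.

On the wrong labels, use
$|q-\bar q|\le(\sqrt q-\sqrt{\bar q})^2+2\sqrt{\bar q}\,|\sqrt q-\sqrt{\bar q}|$
together with $\sum_c(\sqrt q-\sqrt{\bar q})^2\le\KL(q\|\bar q)$. This gives
$\sum_x\|q_x-\bar q_x\|_1=O(\mathcal K+p\sqrt{m\mathcal K})$. By
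\eqref{eq:rowsum}, Cauchy--Schwarz and \eqref{eq:ode}, the entrywise $\ell_1$
errors satisfy
\begin{equation}\label{eq:l1}
\|U-\bar U\|_1+\|V-\bar V\|_1
=O\Big(\eps p^2M+I[\mathcal K]+p\sqrt{M\,I[\mathcal K]}\Big)
=O(\eps p^2PM)=o(up^2).
\end{equation}

\paragraph{Test accuracy.} At $t=0$ no cell is correct, so let $t>0$. By
\eqref{eq:l1}, $U(a,c)>0$ for all but $o(p^2)$ of the pairs with $s(a,c)=1$, and
similarly for $V$. Fix $\delta>0$, and let $\mathcal H$ consist of the
$\lceil\delta p\rceil$ labels with the largest $A(c)$. For a uniform cell $(a,b)$,
consider the number of $c\in\mathcal H$ with $s(a,c)=s'(b,c)=1$. By the third
count it has mean $(1+o(1))\rho^2\delta p$ and variance $o(p^2)$, whatever
$\mathcal H$ is. Hence all but $o(p^2)$ cells have some $c\in\mathcal H$ with
$U(a,c)>0$ and $V(b,c)>0$.

Take such a test cell, and suppose its true label $y$ is not in $\mathcal H$. The
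label $y$ is observed in neither row $a$ nor column $b$, so $U(a,y)\le0$ and
$V(b,y)\le0$ along the flow. Also $W(a,b,\cdot)=0$. Thus
$f(a,b,y)\le A(y)\le A(c)<f(a,b,c)$. At most $(\delta+o(1))p^2$ test cells are
therefore correct, and $\delta$ is arbitrary.\qed

\section{Construction of the Grokking Kernel}\label{app:compile}
We prove Proposition~\ref{prop:compile}. It suffices to construct a random
feature map that works for every $T\in\mathcal T$. Composing it with a uniform
relabeling makes the model equivariant, and this preserves the guarantee because
$\mathcal T$ is closed under relabeling. The random bits of the circuit are drawn
together with the feature map. Note that $m\le p^2$ and $G\le p^3$.

\subsection{From the Training Set to a ReLU Network}
Let $L=\lceil20\log p\rceil$. Each cell is independently assigned one role: it
joins a \emph{bucket}, joins a \emph{team}, or is an \emph{output cell}. There are
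$m$ lists of $L$ buckets, and each bucket is chosen with probability $1/n$. The
teams are specified in Appendix~\ref{app:features}.

The numbers of observed cells in the buckets are distributed as the loads of $mL$
out of $p^2$ bins after $p^2$ balls are thrown. The probability of any event about
these loads is at most $ep$ times its probability for independent Poisson$(1)$
loads \citep[Corollary 5.9]{mu}. So with probability $1-o(1)$, every bucket has
fewer than $p$ observed cells, and every list has a \emph{singleton}, meaning a
bucket with exactly one. Select the first singleton in each list. By symmetry
among the cells, this yields $m$ distinct uniformly random examples.

These examples can be read from sums $z=\sum_{x\in S}\psi(x,T(x))$, where $\psi$
is integer-valued and supported on one bucket, and $\sum_c\psi(x,c)=0$ for every
$x$.
\begin{itemize}
\item For each bit $j$ of the address of a cell and each $e\in\{0,1\}$, take
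$\psi(x,c)=\pm\one[\bit_j(x)=e]\,(p\one[c=1]-1)$. Reducing modulo $p$ shows that
$z\ne0$ exactly when some observed cell of the bucket has $\bit_j(x)=e$. A bucket
is a singleton if and only if exactly one $e$ occurs for each $j$, and then the
address is known.
\item For each bit $j$ of a label, with $c$ encoded as $c-1$, take
$\psi(x,c)=p\bit_j(c)-\sum_{c'}\bit_j(c')$. In a singleton, $z\ge1$ exactly when
this bit of the label is one.
\end{itemize}
From the indicators $\one[z\ge1]$, a constant-depth circuit with $O(m\log^2p)$
gates selects the examples and passes them to the completion circuit.

Let $s\in(\frac12,1)$ solve $s(e^s+p-1)=p$. For a cell $x$ in a bucket, set
$v^*_x=s(e_{T(x)}-\one/p)$ if $x\in S$, and $v^*_x=0$ otherwise. The stationarity
equation $v=e_y-\operatorname{softmax}(v)$ shows that $v^*_x$ minimizes
$\one[x\in S]\,\ell(v,T(x))+\frac12\|v\|^2$. Each sum $z$ above is the linear form
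$s^{-1}\ip{\psi}{v^*}$.

We now express the circuit as a ReLU network on the input $v^*$, with skip
connections and without biases. Let $u=\sum z_+/M_0$, where the sum is over the
forms above and $M_0=p^{O(1)}$ is large enough that $u\le1$ always. When a
singleton exists, $u\ge1/M_0$. For an integer $z$,
\[
u\,\one[z\ge1]=z_+-(z-u)_+=(uz)_+-(uz-u)_+ .
\]
So two units per gate compute $u$ times each gate value, with $u$ serving as the
constant input. The network has $N=O(G+m\log^2p)$ units and depth $d+O(1)$. From
now on, $d$ denotes its depth. The readout
\[
\Lambda_{x,c}=2c\cdot uT(x)-c^2u=u\big(T(x)^2-(c-T(x))^2\big)
\]
is a linear form in the units whenever the circuit succeeds. It is maximized at
$c=T(x)$ with a gap of at least $1/M_0$.

Let $B=p^{O(1)}$ be at least $p^{10}$, $M_0$, $N$, and the sum of the absolute
values of all weights in the network and the readout. Write
$z_g(v,h)$ for the input of unit $g$, and $W_{g'g}$ for the weight from $g$ to
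$g'$. Let $h^*$ be the vector of activations on the input $v^*$.

\subsection{The Feature Map}\label{app:features}
Divide the units into $\lceil N/\lfloor p/4\rfloor\rceil$ blocks of size at most
$p/4$, and create one team for each block. Each team is chosen with probability
$L/n$. The probability that a cell is not an output cell is then
$O((m+G/p)\log p/n)\le\eps/2$.

A cell $x$ in a team assigns two labels $g^+,g^-$ to each unit $g$ of its block,
by a uniformly random injection. Its other labels, at least $p/2$ of them, are
\emph{idle}. Call $x$ \emph{active} if $x\in S$ and $T(x)$ is idle. A given team
has no active cell with probability at most $e^{-L/2}$. So with probability
$1-o(1)$, all of the following hold, and we assume them from now on:
\begin{itemize}
\item the circuit outputs $T$;
\item every team has an active cell;
\item output cells form at least a fraction $1-\eps$ of $S$ and of its complement.
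\end{itemize}

Set
\[
\delta=B^{-2d-10},\qquad D=\delta^{-2},\qquad\nu=\delta^{2d+8},\qquad
\lambda=\delta^{2d+12}.
\]
The logits are the following linear functions of variables $v,h,\xi,o$:
\[
f(x,c)=\begin{cases}
v_{x,c} & x\text{ in a bucket, or }x\text{ in a team and }c\text{ idle},\\
D\big(z_g(v,h)-h_g\big)\pm\xi_{x,g} & x\text{ in a team and }c=g^\pm,\\
o_{x,c}+D\Lambda_{x,c}(h) & x\text{ an output cell}.
\end{cases}
\]
The weight vector $w$ consists of these variables, rescaled coordinatewise so that
\[
\lambda\|w\|^2=\|v\|^2+\sum_g\delta^{l(g)}h_g^2+\nu\|\xi\|^2+\lambda\|o\|^2 ,
\]
where $l(g)\in[d]$ is the layer of $g$. This defines $\phi$, which depends on
neither $S$ nor $T$. Its dimension is at most $3B$. The $o$ part of $\phi(x,c)$ is
a standard basis vector or zero. The remaining part has norm at most
$\sqrt\lambda\,(1+2DB\delta^{-d/2}+\nu^{-1/2})\le\delta$.

\subsection{The Minimizer Evaluates the Network}
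Let $J_0$ be $J$ without the losses of the output cells, and let $w^\circ$ be its
minimizer. At $w^\circ$ we have $o=0$.

\begin{lemma}\label{lem:min}
At $w^\circ$, every cell of $S$ is correct with margin at least $1/3$. Every
output cell, observed or not, is correct with margin at least $1/\delta$.
\end{lemma}
\begin{proof}
Since $J_0(w^\circ)\le J_0(0)\le B^2/2$, every loss term is at most $B^2/2$, and
$\|v\|\le B$ and $|\xi_{x,g}|\le B/\sqrt\nu$. Let $q_x$ be the softmax at $x$, let
$H=1+\max_g|h_g|$, and define
\[
\Phi_g=D\sum_x\Big(q_x(g^+)+q_x(g^-)-\one\big[T(x)\in\{g^+,g^-\}\big]\Big),
\]
where the sum is over the observed cells in the team of $g$.

\emph{Step 1: feedback is small.} Stationarity in $h_g$ reads
$\delta^{l(g)}h_g=\Phi_g-\sum_{g'}W_{g'g}\Phi_{g'}$, where $g'$ ranges over later
layers. Downward induction on the layer gives
\begin{equation}\label{eq:force}
|\Phi_g|\le2\delta^{l(g)}H,\qquad
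\big|h_g-\delta^{-l(g)}\Phi_g\big|\le2B\delta H .
\end{equation}
The bucket variables enter $J_0$ through a $1$-strongly convex function minimized
at $v^*$, and through the team losses. The gradient of the team losses in these
variables has norm at most $B\max_g|\Phi_g|$. Hence $\|v-v^*\|\le2B\delta H$ on the
buckets.

\emph{Step 2: inactive examples drop out.} Suppose that $x\in S$ is in a team and
$T(x)=g^+$. Stationarity in $\xi_{x,g}$ gives
$\nu\xi_{x,g}=1-q_x(g^+)+q_x(g^-)$. So $1-q_x(T(x))\le B\sqrt\nu$. The case
$T(x)=g^-$ is symmetric. All such cells together contribute at most
$Dp^2B\sqrt\nu\le\delta^{d+1}$ in absolute value to any $\Phi_g$.

\emph{Step 3: active examples compute ReLUs.} At an active cell,
$\nu\xi_{x,g}=q_x(g^-)-q_x(g^+)$. The right side has the sign of $-\xi_{x,g}$, so
$\xi_{x,g}=0$. Active cells contribute positively to $\Phi_g$, so \eqref{eq:force}
and Step 2 give $h_g\ge-3B\delta H$. The loss of an active cell is at least
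$D(z_g-h_g)-B$, so $h_g\ge z_g-\delta$. If $h_g>z_g+\delta$, the active cells
contribute at most $2Dp^2e^{B-1/\delta}\le\delta^{d+1}$ to $\Phi_g$, and then
\eqref{eq:force} gives $h_g\le3B\delta H$. In every case,
\[
|h_g-(z_g)_+|\le3B\delta H .
\]

\emph{Step 4: errors do not accumulate.} Induction on the layer gives
$\|h-h^*\|_\infty\le6B^{d+1}\delta H$. Since $\|h^*\|_\infty\le B^d$, this implies
$H\le4B^d$, and hence $\|h-h^*\|_\infty\le B^{-8}$. Each readout is thus within
$B^{-7}$ of its intended value. Output cells have margin at least
$D/(2B)\ge1/\delta$.

\emph{Step 5: the other training cells.} Observed bucket cells have margin at
least $s-4B\delta H\ge1/3$. Inactive observed team cells are covered by Step 2.
At an active cell with label $y$, stationarity gives $v_{x,c}=\one[c=y]-q_x(c)$
for idle $c$. The margin against an idle $c\ne y$ is therefore
$\mu=1-q_x(y)+q_x(c)>0$. Since $q_x(y)-q_x(c)=q_x(y)(1-e^{-\mu})\le\mu$, we get
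$\mu\ge1/2$. Finally, $q_x(g^\pm)\le(|\Phi_g|+\delta)/D\le\delta^2$. So $y$ is the
most probable label, $q_x(y)\ge1/p$, and the margin against $g^\pm$ is at least
$1$.
\end{proof}

\subsection{Gradient Descent}
\paragraph{Late phase.} By Lemma~\ref{lem:min}, the losses of the output cells
have total gradient at most $4Be^{-1/\delta}\le\lambda\delta$ at $w^\circ$. As $J$
is $\lambda$-strongly convex, its minimizer $\hat w$ is within $\delta$ of
$w^\circ$. The feature matrix has operator norm at most $1+\delta\sqrt B$, and the
Hessian of cross-entropy in the logits is at most $\frac12I$. Hence $J$ is
$1$-smooth. Since $\|w_0\|\le B$ and $\|\hat w\|\le B/\sqrt\lambda$,
\[
\|w_t-\hat w\|\le(1-\lambda)^t\cdot2B/\sqrt\lambda\le\delta
\qquad\text{for all }t\ge t_*:=\lambda^{-2}=p^{O(d^2)} .
\]
All logits are then within $4\delta$ of their values at $w^\circ$.
Lemma~\ref{lem:min} gives part (ii) of Definition~\ref{def:grok}.

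\paragraph{Early phase.} Each step increases the norm of the coordinates of $w$
outside $o$ by at most $2p^2\delta$. For $t\le B$, these coordinates therefore
contribute at most $2B\delta\le B^{-9}$ to any logit.

At an observed output cell with label $y$, each gap $\mu_t=o_{x,y}-o_{x,c}$
satisfies $\mu_{t+1}=(1-\lambda)\mu_t+1-q_x(y)+q_x(c)$. Initially $\mu_0\ge-0.2$
and $q_x(y)\le0.1$. So $\mu_1\ge0.7$, and $\mu_t\ge0.7(1-\lambda)^B\ge1/2$ for
$1\le t\le B$. These cells are correct throughout.

At an unobserved output cell, $o_x$ is $(1-\lambda)^t$ times its initial value.
The cell can be correct at some $t\le B$ only if $o_{x,T(x)}$ starts within
$4B^{-9}$ of the largest entry of $o_x$. These events are independent across
cells, and each has probability at most $2/p$. Chernoff's bound gives part (i) of
Definition~\ref{def:grok}.\qed

\section{Completion Circuits}\label{app:circuits}
\subsection{Constant Depth for All Groups}
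A \emph{batch lookup} takes $M$ key--value records and $M$ queries. For each query
it returns the value of some record with that key, if one exists. The next lemma
collects standard parallel techniques.

\begin{lemma}\label{lem:sort}
For $p\le M\le p^3$ and records of $O(\log p)$ bits, sorting and batch lookup have
constant-depth threshold circuits with $O(M^{1.1})$ gates.
\end{lemma}
\begin{proof}
One sorts $r$ records in constant depth with $\tilde O(r^2)$ gates, by comparing
all pairs, computing ranks and selecting. After padding, Columnsort
\citep{leighton} sorts $M$ records in four rounds, each of which sorts fixed
disjoint sets of size $O(M^{2/3})$. Six levels of recursion reduce these sets to
size $O(M^{0.09})$, for a total of $\tilde O(M^{1.09})$ gates.

For a lookup, sort records and queries together by key, with records first among
equal keys. Each query then needs the nearest record on its left. Let
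$k=\lceil(2M)^{1/20}\rceil$. In round $r=0,\dots,19$, each position $i$ that holds
no record copies from the nearest position $i-jk^r$, $0<j<k$, that holds one.
After round $r$, each position holds the nearest record at distance less than
$k^{r+1}$, if there is one. Finally, compare keys and sort the queries back.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:circuits}(a)]
The algorithm iterates the classical quadrangle criterion for group tables. Give
the ordered row pair $(a,a')$ the \emph{class} $\alpha(a')\alpha(a)^{-1}$, and give
the ordered label pair $(c,c')$ the class $\gamma^{-1}(c')\gamma^{-1}(c)^{-1}$. Two
examples $(a,b,c)$ and $(a',b,c')$ in one column create an edge between $(a,a')$
and $(c,c')$, and these two pairs have the same class. Each class contains $p$ row
pairs and $p$ label pairs, including exactly one row pair of the form $(1,a')$.
Call $a'$ the \emph{name} of the class. The circuit starts from the pairs $(1,a')$
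and propagates names along edges for $r=\lceil1/\kappa\rceil+2$ rounds. Diagonal
pairs are named $1$ directly.

\emph{All pairs are named.} With probability $1-o(1)$, the sample can be coupled
to contain independent sets $S_1,\dots,S_{2r}$, each of which includes cells
independently with probability $m/(4rp^2)$. In round $j$, consider only edges with
$(a,b)\in S_{2j-1}$ and $(a',b)\in S_{2j}$. Within a nonidentity class, each row
pair and each label pair determine one column $b$. Different potential edges use
different cells $(a,b)$ and different cells $(a',b)$. So in each round the edges
appear independently, with probability $q=(m/4rp^2)^2=\Theta(p^{2\kappa-1})$.

If $k\ge1$ vertices on one side are named, then by Chernoff's bound the next round
names at least $\frac p4\min(kq,1)\ge\min(kp^\kappa,p/4)$ vertices on the other
side. The failure probability is $\exp(-\Omega(p^{2\kappa}))$. After $r-2$ rounds
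one side has $p/4$ named vertices. Two more rounds name both sides completely,
except with probability $2pe^{-pq/4}$. A union bound covers all classes.

\emph{The names determine $T$.} The pair $(T(1,b),c')$ has name $a$ if and only if
$c'=T(a,b)$. With probability $1-o(1)$, every column contains between $1$ and
$2m/p$ examples. Given an example $(a,b,c')$, the label $T(1,b)$ is the unique $c$
for which $(c,c')$ has name $a$. The names then give the rest of column $b$.

\emph{Size.} To list the edges, sort the examples by column and pair each with the
next $\lceil2m/p\rceil$ examples, in both orders, discarding pairs from different
columns. This uses $O(p^{2.2})$ records. Each propagation round, and the final
reconstruction, takes a constant number of batch lookups. By
Lemma~\ref{lem:sort}, the depth is $O(1/\kappa)$ and the size is
$O_\kappa(p^{2.42})\le p^{5/2}$.
\end{proof}

\subsection{Nearly Linear Sample Size for Modular Addition}
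\begin{proof}[Proof of Proposition~\ref{prop:circuits}(b)]
Each example $(a,b,c)$ gives an equation $f(a)+g(b)=h(c)$ over $\F_p$, in $3p$
unknowns. Related linear constraints on embeddings appear in \citet{liu}. For the
analysis, identify rows, columns and labels with $\F_p$ through $\alpha$, $\beta$
and $\gamma^{-1}$. We claim that, for $m=\lceil400p\log p\rceil$ and with
probability $1-o(1)$, the only solutions are the affine triples
$(kx+k_1,\ ky+k_2,\ kz+k_1+k_2)$.

By a union bound over the $p^{3p}$ triples, every solution of the sampled
equations satisfies 99\% of all $p^2$ equations. We now follow \citet{blr}. For
each $t$, we have $f(x+t)+g(y)=f(x)+g(y+t)$ for 98\% of the pairs $(x,y)$. So
$f(x+t)-f(x)$ takes a single value $\varphi(t)$ for 98\% of $x$. Intersecting three
such events shows that $\varphi$ is additive, and hence linear. By averaging, some
$x_0$ satisfies $f(x_0+t)=f(x_0)+\varphi(t)$ for 98\% of $t$.

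Subtract an affine solution, so that $f$ vanishes on 98\% of its arguments. Then
$g(y)=h(z)$ for 97\% of the pairs $(y,z)$, so $g$ is constant on 97\% of its
arguments. After subtracting this constant from $g$ and $h$, each of $f,g,h$
vanishes on 94\% of its arguments.

Suppose that $j\ge1$ unknowns are still nonzero. Each of them occurs in $p$
equations, and at most 12\% of these contain another nonzero unknown. So at least
$jp/2$ equations contain exactly one nonzero unknown, and none of them can have
been sampled. This set of equations depends only on the support. A union bound
over supports gives probability at most $\sum_{j\ge1}(3p)^je^{-mj/(2p)}=o(1)$. This
proves the claim.

Add the equations $f(1)=0$, $f(2)=1$ and $g(1)=0$, in the original row and column
names. The resulting system $Ax=y$ has $O(p\log p)$ nonzero coefficients and a
unique solution. For this solution $h$ is a bijection, and
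$T(a,b)=h^{-1}(f(a)+g(b))$.

Let $\Lambda$ be a uniformly random diagonal matrix over $\F_{p^4}$. By
Cauchy--Binet, $\det(A^\top\Lambda A)$ is a nonzero polynomial of degree $3p$ in
the entries of $\Lambda$. It is therefore nonzero with probability $1-O(p^{-3})$.
The algorithm of \citet{wiedemann} solves the nonsingular system
$A^\top\Lambda Ax=A^\top\Lambda y$ with $O(p)$ matrix--vector products and $O(p^2)$
further field operations. Over this field it fails with probability $O(p^{-3})$.

On a multitape Turing machine, each sparse product takes time $\tilde O(p)$ by
merge sort. The other steps, namely inner products, vector updates and the
Berlekamp--Massey algorithm, are sequential scans. The $p^2$ evaluations of
$h^{-1}$ are also done by sorting. The total time is $\tilde O(p^2)$. A multitape
machine running in time $t$ is simulated by Boolean circuits of size $O(t\log t)$
\citep{pf}, which completes the proof.
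\end{proof}

\end{document}
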